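# A Randomized Algorithm and Tight Bounds for Slice-Rank Approximation from the Fibers of a Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drineas and Mahoney approximate a $d$-mode tensor $\mathcal A$ by choosing fibers along each mode and applying the product of the $d$ resulting projections. The same projections also have a Boolean sum, which yields an approximation of low slice rank. The number of fibers that this second approximation requires is determined here. Let $\mathrm{OPT}_k$ be the squared Frobenius distance from $\mathcal A$ to the tensors of slice rank at most $k$. For each fixed $d\ge3$, it is shown that
$$\Theta\left(k^{d-1}/\epsilon\right)$$
fibers per mode are necessary and sufficient for squared error $(1+\epsilon)\mathrm{OPT}_k$. A randomized polynomial-time algorithm finds such fibers, up to an exponentially small additive error. Smaller samples are also analyzed. Length-squared sampling of $c$ fibers per mode gives expected squared error at most $\mathrm{OPT}_k+(k/c)\|\mathcal A\|_F^2$. For $c$ between $k$ and a constant multiple of $(k/\log k)^{d-1}$, no selection rule improves this rate by more than a constant factor, even when $\mathrm{OPT}_k=0$. Adaptive sampling, which makes the additive error exponentially small for matrices and for the product of the projections, therefore cannot improve the worst-case rate in this range.

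## 1 Introduction

Section 1.1 introduces the two ways of combining mode projections, and Section 1.2 recalls what is known about choosing columns and poses our question. The answer is stated in Section 1.3, and Section 1.4 describes the later sections.

### 1.1 Review of Mode Projections and Slice Rank

Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ with $d\ge2$. We write $[n]=\{1,\dots,n\}$ and $|x|$ for Euclidean length. For a matrix $F$, we write $F^{(z)}$ for its $z$-th column, $F_T$ for the columns indexed by a set $T$, and $F_r$ for a best approximation of rank at most $r$.

- A *mode-$i$ fiber* is obtained by fixing every index except the $i$-th. The tuple of fixed indices is its *position*. These fibers are the columns of the *unfolding* $A_{[i]}$.

- The product $\mathcal A\times_iX$ applies the matrix $X$ to every mode-$i$ fiber. Thus the $i$-th unfolding of $\mathcal A\times_1X_1\cdots\times_dX_d$ is $X_iA_{[i]}\big(\bigotimes_{j\ne i}X_j\big)^T$.

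- Let $U=(U_1,\dots,U_d)$ be subspaces $U_i\subseteq\mathbb R^{n_i}$, with orthogonal projections $P_i$, and let $Q_i=I-P_i$. The *product* of the projections sends $\mathcal A$ to $\mathcal A\times_1P_1\cdots\times_dP_d$. Their *Boolean sum* [16] sends it to
$$\tilde{\mathcal A}=\mathcal A-\mathcal A\times_1Q_1\cdots\times_dQ_d .\tag{1}$$
We put $\mathrm{err}(U)=\|\mathcal A-\tilde{\mathcal A}\|_F^2$. Enlarging a subspace never increases $\mathrm{err}(U)$.

- The tensor (1) is the nearest tensor to $\mathcal A$ of the form $\mathcal L_1+\dots+\mathcal L_d$, where the mode-$i$ fibers of $\mathcal L_i$ lie in $U_i$. Indeed, such sums form the orthogonal complement of $\bigotimes_iU_i^\perp$. The *slice rank* [22] of a tensor is the least $\sum_i\dim U_i$ for which it has this form. Hence the squared distance from $\mathcal A$ to slice rank at most $k$ is
$$\mathrm{OPT}_k=\min\Big\{\mathrm{err}(U):\ \sum_i\dim U_i\le k\Big\}.$$

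Projections along different modes commute, so their Boolean sum is at most their ordinary sum in the semidefinite order. Consequently, for every tensor $\mathcal B$,
$$\|\mathcal B\|_F^2-\|\mathcal B\times_1Q_1\cdots\times_dQ_d\|_F^2\ \le\ \sum_i\|P_iB_{[i]}\|_F^2\ \le\ \sum_i\dim U_i\,\|B_{[i]}\|_2^2.\tag{2}$$

**Remark:** For matrices, slice rank is rank. For $d\ge3$, a tensor of slice rank two can have arbitrarily large rank in every unfolding. Sums of components that each have low rank along a single mode are used as data models in machine learning [23] and neuroscience [20]. Computing slice rank is NP-hard [3].

### 1.2 Choosing Columns of Matrices and Fibers of Tensors

Three levels of accuracy are known for the squared error of projecting a matrix $A$ onto some of its columns.

- *Length-squared sampling* [15] draws $c$ columns independently, with probabilities
$$p_z\ge\beta\,|A^{(z)}|^2/\|A\|_F^2\tag{3}$$
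for some $0<\beta\le1$. The expected error exceeds $\|A-A_k\|_F^2$ by at most $\frac{k}{\beta c}\|A\|_F^2$.
- *Adaptive sampling* [11] repeats this on the residual. With $O(k)$ columns per round, the error is $O(\|A-A_k\|_F^2)$ plus a term that decays exponentially in the number of rounds.
- *Relative error* $1+\epsilon$ is attainable with $O(k/\epsilon)$ columns, and this order is optimal [4, 12, 17].

Drineas and Mahoney [13] apply the first two methods to each unfolding, obtaining matrices of fibers $C_{[1]},\dots,C_{[d]}$. They show that guarantees of both kinds carry over to the product of the projections $C_{[i]}C_{[i]}^+$. Their bounds involve the distance of every unfolding from low rank, so they need not be informative for a tensor of low slice rank.

We ask the corresponding question for the Boolean sum of the same projections,
$$\tilde{\mathcal A}=\mathcal A-\mathcal A\times_1\big(I-C_{[1]}C_{[1]}^+\big)\cdots\times_d\big(I-C_{[d]}C_{[d]}^+\big).\tag{4}$$
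*How many fibers are needed for (4) to compete with the best approximation of slice rank $k$?* To our knowledge this question has not been considered before.

### 1.3 Summary of the Main Results

The ApproxSliceRank algorithm (Algorithm 1) has two stages. It first computes good subspaces, with no requirement that they be related to fibers. It then moves those subspaces, one at a time, into spans of few fibers. The two subroutines are given in Section 3.

> **ApproxSliceRank Algorithm**
>
> **Data:** a tensor $\mathcal A$, an integer $k\ge1$, and $\epsilon,\eta\in(0,1]$.
>
> **Result:** matrices $C_{[i]}$ of mode-$i$ fibers, for $i=1,\dots,d$.
>
> 1. Set $\delta=\eta/4$, $\tau_-=0$, $\tau_+=\|\mathcal A\|_F^2$, and $U=(\{0\},\dots,\{0\})$.
> 2. Repeat $\lceil\log_2(1/\delta)\rceil$ times:
>    - Set $\tau=(\tau_-+\tau_+)/2$ and $U'=\text{ClipSingularValues}(\mathcal A,k,\tau,\delta)$.
>    - If $\mathrm{err}(U')\le\tau+\delta\|\mathcal A\|_F^2$, set $\tau_+=\tau$ and $U=U'$. Otherwise set $\tau_-=\tau$.
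> 3. Return the fibers chosen by $\text{SelectFibers}(\mathcal A,U,k+1,\epsilon)$.

Algorithm 1: The ApproxSliceRank Algorithm.

Running times refer to exact arithmetic, with the matrix SVD as a primitive. The following upper bounds are proved in Section 3.3.

**Theorem 1** *Let $\mathcal A$ be a $d$-mode tensor, let $k\ge1$ and $\epsilon,\eta\in(0,1]$, and define $\tilde{\mathcal A}$ by (4).*

*(a) If each $C_{[i]}$ consists of $c$ columns of $A_{[i]}$ sampled according to (3), independently for different modes, then*
$$\mathbf E\,\|\mathcal A-\tilde{\mathcal A}\|_F^2\le\mathrm{OPT}_k+\frac{k}{\beta c}\|\mathcal A\|_F^2.$$

*(b) There is a choice of at most $d^2(4k+2)^{d-1}/\epsilon$ fibers per mode for which*
$$\|\mathcal A-\tilde{\mathcal A}\|_F^2\le(1+\epsilon)\,\mathrm{OPT}_k.$$
*The spans of these fibers contain subspaces of total dimension at most $k$ that satisfy the same bound.*

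*(c) The ApproxSliceRank algorithm returns at most $d^2(4k+6)^{d-1}/\epsilon$ fibers per mode, for which*
$$\mathbf E\,\|\mathcal A-\tilde{\mathcal A}\|_F^2\le(1+\epsilon)\,\mathrm{OPT}_k+\eta\|\mathcal A\|_F^2.$$
*Its expected running time is polynomial in $d$, $k$, $\log(1/\eta)$, and the number of entries of $\mathcal A$.*

The matching lower bounds are proved in Section 3.4.

**Theorem 2** *Let $d\ge3$. Call $U$ a $c$-selection if $U_1$ is spanned by at most $c$ mode-1 fibers and $U_2,\dots,U_d$ are arbitrary subspaces of dimension at most $c$.*

*(a) There is an absolute constant $\gamma>0$ with the following property. If $2\le k\le c\le\big(\gamma k/(d^4\ln k)\big)^{d-1}$, then there is a nonzero tensor $\mathcal A$ of slice rank at most $k$ for which every $c$-selection has*
$$\mathrm{err}(U)\ge\frac{k}{108\,d^2c}\,\|\mathcal A\|_F^2.$$

*(b) If $k\ge1$, $\epsilon>0$, and $c<\lceil k/(d-1)\rceil^{d-1}/\epsilon$, then there is a tensor for which every $c$-selection has*
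$$\mathrm{err}(U)>(1+\epsilon)\,\mathrm{OPT}_k.$$

**Remark:** Consider three-mode tensors of unit norm and slice rank at most $k$. The worst-case error of the best $c$ fibers per mode is $\Theta(k/c)$ from $c=k$ until $c$ is of order $k^2/\log^2k$. It is zero once $c$ exceeds a constant multiple of $k^2$.

**Remark:** The number of fibers in Theorem 1(c) does not depend on $\eta$. A fixed tensor offers only finitely many choices of fibers, so Theorem 2(b) also rules out the bound of Theorem 1(c) when $\eta$ is small enough. For fixed $d$, the algorithm is therefore optimal in both $k$ and $\epsilon$.

### 1.4 Outline of the Paper

Section 2 develops two tools for matrices. Section 3 presents the subroutines and proves Theorems 1 and 2. Section 4 specializes the results to matrices and stacks of matrices and compares them with earlier work. Section 5 concludes.

## 2 Two Results on Subsets of the Columns of a Matrix

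### 2.1 Approximating Prescribed Combinations of the Columns

To *volume-sample $s$ columns* of $F$ is to draw a set $T$ of size $s$ with probability proportional to $\det(F_T^TF_T)$. If $\operatorname{rank}F\le s$, we instead let $T$ index a basis of the column space. This can be done in polynomial time [10].

The next lemma is a directional form of the bound of Guruswami and Sinop [17]; see also [2]. We include a proof for completeness.

**Lemma 1** *Let $s\ge r$, let $T$ be obtained by volume-sampling $s$ columns of $F$, and let $W$ be a fixed matrix. Then*
$$\mathbf E\,\big\|(I-F_TF_T^+)FW\big\|_F^2\le\frac{\|W\|_F^2\,\|F-F_r\|_F^2}{s+1-r}.$$

*Proof:* We may assume that $\operatorname{rank}F>s$ and that $W$ is a single column $w$. Put $b=Fw$. Let $\chi_j(\cdot)$ denote the $j$-th elementary symmetric polynomial of the eigenvalues, and abbreviate $\chi_j=\chi_j(FF^T)$.

The Gram determinant of $[F_T\ \,b]$ is $\det(F_T^TF_T)\,|(I-F_TF_T^+)b|^2$. Summing over $T$ and using the Cauchy–Binet formula gives
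$$\mathbf E\,|(I-F_TF_T^+)b|^2=\frac{\chi_{s+1}(FF^T+bb^T)-\chi_{s+1}}{\chi_s}.$$
The exterior power $\wedge^{s+1}(I+ww^T)$ has norm $1+|w|^2$. Therefore
$$\chi_{s+1}(FF^T+bb^T)=\operatorname{tr}\big(\wedge^{s+1}(I+ww^T)\,\wedge^{s+1}(F^TF)\big)\le(1+|w|^2)\,\chi_{s+1},$$
and the expectation is at most $|w|^2\chi_{s+1}/\chi_s$.

Each monomial of $\chi_{s+1}$ contains at least $s+1-r$ eigenvalues other than the $r$ largest. Hence $(s+1-r)\chi_{s+1}\le\|F-F_r\|_F^2\,\chi_s$. ◇

### 2.2 Annihilating a Subspace with Few Coordinates

An orthogonal projection generally has dense columns. The following lemma replaces it by an oblique projection with the same range and with sparse columns.

**Lemma 2** *Let $r\ge1$, let $Q$ be an $n\times n$ orthogonal projection whose kernel has dimension at most $r$, and let $Y$ satisfy $YQ=Y$. In expected polynomial time one can find $S\subseteq[n]$ with $|S|\le2r$ and an $n\times n$ matrix $J$ such that*
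$$QJ=J,\qquad JQ=Q,\qquad\|YJ\|_F^2\le2\|Y\|_F^2,$$
*and such that each column $J^{(y)}$ is supported on $S\cup\{y\}$.*

*Proof:* If $Q=I$, take $J=I$. Otherwise let the columns of $W$ be an orthonormal basis of $\ker Q$, so that $YW=0$. It suffices to find a matrix $Z$ with at most $2r$ nonzero rows such that $W^TZ=I$ and $\|YZ\|_F\le\|Y\|_F$. Then $J=I-ZW^T$ has all the stated properties, since $\|YJ\|_F^2=\|Y\|_F^2+\|YZ\|_F^2$.

If $Y=0$, obtain $Z$ by inverting a maximal nonsingular square submatrix of $W^T$. Otherwise normalize $\|Y\|_F=1$, put $\sigma^2=2r+2$, and let
$$F=\begin{pmatrix}\sigma W^T\\ Y\end{pmatrix}.$$
Then $\|F-F_r\|_F\le1$. Volume-sample $2r$ columns $S$, and write $F_SF_S^+FW=FZ_0$, where the rows of $Z_0$ outside $S$ vanish. Put $a=\|I-W^TZ_0\|_F$ and $b=\|YZ_0\|_F$. Lemma 1 gives
$$\mathbf E\,[\sigma^2a^2+b^2]\le r/(r+1).$$
By Markov's inequality, $\sigma^2a^2+b^2\le1-\sigma^{-2}$ with probability at least $1/(2r+1)$. Repeat the sampling until this holds.

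By Cauchy–Schwarz, $(a+b)^2\le(1+\sigma^{-2})(1-\sigma^{-2})<1$. Thus $W^TZ_0$ is invertible, and $Z=Z_0(W^TZ_0)^{-1}$ satisfies $\|YZ\|_F\le b/(1-a)<1$. ◇

## 3 Analysis and Discussion of the Main Results

Suppose that $\mathcal A$ is close to $\mathcal L_1+\dots+\mathcal L_d$, as in Section 1.1. A mode-1 fiber then contains a vector of $U_1$, masked by the possibly much larger fibers of $\mathcal L_2,\dots,\mathcal L_d$. A combination of fibers cancels the masking terms if its array of coefficients lies in $U_2^\perp\otimes\cdots\otimes U_d^\perp$. The relative-error upper bound constructs sparse arrays in this space. The lower bounds show that, in general, much sparser arrays cannot do the job.

### 3.1 Moving Subspaces into Spans of Fibers

The SelectFibers algorithm (Algorithm 2) treats the modes in turn. For each mode, it builds a matrix $F$ whose columns are sparse combinations of fibers with the masking terms cancelled, and it samples columns of $F$.

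> **SelectFibers Algorithm**
>
> **Data:** $\mathcal A$, subspaces $U_1,\dots,U_d$ of dimension at most $r$ (where $r\ge1$), and $\epsilon\in(0,1]$.
>
> **Result:** matrices of fibers $C_{[i]}$ and updated subspaces $U_i$.
>
> Set $s=r-1+\lceil2^ddr/\epsilon\rceil$. For $i=1,\dots,d$:
>
> 1. Using the current subspaces, set $Q=\bigotimes_{j\ne i}Q_j$ and $B=A_{[i]}Q$. Let $V$ hold the top $\min(\dim U_i,\operatorname{rank}B)$ right singular vectors of $B$, and set $E=B-BVV^T$.
> 2. Let $\mathcal Y$ be the tensor with $Y_{[i]}=E$. For each $j\ne i$ in turn, apply Lemma 2 to $Q_j$ and $Y_{[j]}^T$ to obtain $S_j$ and $J_j$, and replace $\mathcal Y$ by $\mathcal Y\times_jJ_j^T$.
> 3. Set $J=\bigotimes_{j\ne i}J_j$ and $F=A_{[i]}J$. Volume-sample $s$ columns $T$ of $F$.
> 4. Let $C_{[i]}$ consist of the mode-$i$ fibers with positions in $\bigcup_{z\in T}\prod_{j\ne i}(S_j\cup\{z_j\})$.
> 5. Replace $U_i$ by the column space of $F_TF_T^+BV$.

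Algorithm 2: The SelectFibers Algorithm.

**Theorem 3** *Let $U$ and $U'$ be the initial and final subspaces of the SelectFibers algorithm. Each $C_{[i]}$ has at most $d^2(4r+2)^{d-1}/\epsilon$ columns, its span contains $U_i'$, and $\dim U_i'\le\dim U_i$. Moreover,*
$$\mathbf E\,\mathrm{err}(U')\le(1+\epsilon)\,\mathrm{err}(U).$$

*Proof:* Consider iteration $i$, and condition on the earlier iterations. The current error is $\|Q_iB\|_F^2$, which is at least $\|E\|_F^2$ by the Eckart–Young theorem.

The columns of $V$ lie in the row space of $B$, so $QV=V$ and $EQ=E$. Hence the mode-$j$ fibers of $\mathcal Y$ are initially orthogonal to $U_j$ for each $j\ne i$. Products along other modes preserve this property, so each use of Lemma 2 is valid. At the end of step 2 we have $Y_{[i]}=EJ$, and therefore
$$\|EJ\|_F^2\le2^{d-1}\|E\|_F^2 .$$

Since $QJ=J$, we have $F=BJ=BVV^TJ+EJ$. The first summand has rank at most $r$, so
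$$\|F-F_r\|_F^2\le2^{d-1}\|E\|_F^2.\tag{5}$$
Since $JQ=Q$, we also have $JV=V$, and hence $FV=BV$. Using $EV=0$, we see that the error after step 5 is at most
$$\big\|B-F_TF_T^+BVV^T\big\|_F^2=\|E\|_F^2+\big\|(I-F_TF_T^+)FV\big\|_F^2 .$$
By Lemma 1 and (5), the expectation of this quantity is at most
$$\Big(1+\frac{2^{d-1}r}{s+1-r}\Big)\|E\|_F^2\le\Big(1+\frac{\epsilon}{2d}\Big)\|E\|_F^2 .$$
The $d$ iterations together multiply the expected error by at most $e^{\epsilon/2}\le1+\epsilon$.

Step 5 does not increase the dimension of $U_i$. Column $z$ of $J$ is supported on $\prod_{j\ne i}(S_j\cup\{z_j\})$, so the columns of $F_T$ lie in the span of $C_{[i]}$, and so does $U_i'$.

It remains to count positions. All the boxes in step 4 contain $\prod_{j\ne i}S_j$, which has at most $(2r)^{d-1}$ points. Every other point in the box of $z$ agrees with $z$ in some coordinate, so each box adds at most $(d-1)(2r+1)^{d-2}$ points. The total is at most
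$$\big(2r+(d-1)s\big)(2r+1)^{d-2}\le\frac{d^22^dr}{\epsilon}(2r+1)^{d-2}\le\frac{d^2(4r+2)^{d-1}}{\epsilon}.\qquad◇$$

### 3.2 Computing the Initial Subspaces

Optimal subspaces are not available to an efficient algorithm, so we need a substitute. We adapt the Sinkhorn-type iteration with capped marginals of Franks, Soma, and Goemans [14] to tensors and to a nonzero target error. The analysis uses the following lemma. Its case $\mathrm{OPT}_k=0$ is a known link between slice rank and tensor scaling [5, 9].

For symmetric matrices $0\preceq X_i\preceq I$, define
$$\mathcal B=\mathcal A\times_1X_1^{1/2}\cdots\times_dX_d^{1/2},\qquad\nu=\|\mathcal B\|_F^2=\langle\mathcal A,\ \mathcal A\times_1X_1\cdots\times_dX_d\rangle.\tag{6}$$

**Lemma 3** *With this notation, $\nu\le\mathrm{OPT}_k+k\max_i\|B_{[i]}\|_2^2$.*

*Proof:* Multiplying along the modes by the matrices $X_i^{1/2}$ increases neither slice rank nor Frobenius distance. Hence $\mathcal B$ is within squared distance $\mathrm{OPT}_k$ of a tensor of slice rank at most $k$. Apply (2) with the subspaces of that tensor. ◇

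> **ClipSingularValues Algorithm**
>
> **Data:** $\mathcal A$, $k\ge1$, a target $\tau\ge0$, and $\delta\in(0,1)$.
>
> **Result:** subspaces $U_1,\dots,U_d$.
>
> Set $r=k+1$ and $X_i=I$ for all $i$. If $\|\mathcal A\|_F^2>\tau$, repeat $t=\lceil2kr^2\ln(1/\delta)\rceil$ times:
>
> 1. With $\mathcal B$ as in (6), choose $i$ to maximize $\|B_{[i]}\|_2$.
> 2. Compute the eigenvalues $g_1\ge g_2\ge\cdots$ and orthonormal eigenvectors $u_1,u_2,\dots$ of $G=A_{[i]}\big(\bigotimes_{j\ne i}X_j\big)A_{[i]}^T$. Set $b=\sum_{l>r}g_l-\tau$.
> 3. If $b\le0$, set $X_i=\sum_{l>r}u_lu_l^T$ and leave the loop.
> 4. Otherwise solve $\sum_{l\le r}\max(\theta-g_l,0)=b$ for $\theta$, and set $X_i=I-\sum_{l:\,g_l>\theta}(1-\theta/g_l)\,u_lu_l^T$.
>
> Return $U_i=\operatorname{range}(I-X_i)$ for all $i$.

Algorithm 3: The ClipSingularValues Algorithm.

**Lemma 4** *The returned subspaces each have dimension at most $k+1$. If $\tau\ge\mathrm{OPT}_k$, then $\mathrm{err}(U)\le\tau+\delta\|\mathcal A\|_F^2$.*

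*Proof:* Note that $\nu=\operatorname{tr}(X_iG)$. In step 4 we have $\theta>g_r$. Hence, after that step, $X_i\succ0$, $\operatorname{rank}(I-X_i)\le k$, and
$$\nu-\tau=b+\sum_{l\le r}\min(g_l,\theta)=r\theta>0.\tag{7}$$
Step 3 gives $\operatorname{rank}(I-X_i)\le r$ and $\nu\le\tau$. This proves the dimension bound.

At termination $Q_i\preceq X_i$ for all $i$, so $\mathrm{err}(U)\le\nu$. We may therefore assume that step 4 is executed $t$ times. Consider the potential
$$\Phi=r\ln(\nu-\tau)-\sum_j\ln\det X_j .$$

We first show that step 4 minimizes $\Phi$, as a function of $X_i$, over
$$\mathcal D=\{X:\ 0\prec X\preceq I,\ \operatorname{rank}(I-X)\le r\}.$$
Let $X\in\mathcal D$ have smallest eigenvalues $e^{y_1}\le\dots\le e^{y_r}$. The rearrangement inequality for traces gives $\operatorname{tr}(XG)-\tau\ge b+\sum_{l\le r}g_le^{y_l}>0$. So, up to terms not involving $X$, the potential is at least
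$$r\ln\Big(b+\sum_{l\le r}g_le^{y_l}\Big)-\sum_{l\le r}y_l,$$
with equality for the matrix chosen in step 4. This function of $y$ is convex. By (7), its $l$-th partial derivative at the chosen point is $\min(g_l,\theta)/\theta-1$. That derivative vanishes if $y_l<0$ and is nonpositive if $y_l=0$. The chosen point is thus a minimizer over $y\le0$.

We next exhibit a point of $\mathcal D$ that lowers $\Phi$. Let $X_i$ and $\nu$ have their values before the update, and let $v$ be a top unit eigenvector of $B_{[i]}B_{[i]}^T=X_i^{1/2}GX_i^{1/2}$. By Lemma 3, its eigenvalue is at least $(\nu-\tau)/k$. The matrix $X_i^{1/2}(I-vv^T/r)X_i^{1/2}$ lies in $\mathcal D$. Substituting it for $X_i$ multiplies $\nu-\tau$ by at most $1-1/(kr)$ and multiplies $\det X_i$ by $k/r$. Hence step 4 lowers $\Phi$ by at least
$$\frac1k-\ln\Big(1+\frac1k\Big)=\int_0^{1/k}\frac{x\,dx}{1+x}\ge\frac1{2kr}.$$

Since $\det X_j\le1$, after $t$ rounds we have $r\ln(\nu-\tau)\le\Phi\le r\ln\|\mathcal A\|_F^2-t/(2kr)$. This gives $\nu-\tau\le\delta\|\mathcal A\|_F^2$. ◇

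### 3.3 Proof of Theorem 1

*Part (a).* Put $X_i=\mathbf E\,[I-C_{[i]}C_{[i]}^+]$. The modes are sampled independently, so the expected error equals $\nu$ in (6).

Fix $i$ and a unit vector $w$, and let $z_1,\dots,z_c$ be the sampled positions. As in [15], the vector
$$\frac1c\sum_{l=1}^c\frac{w_{z_l}}{p_{z_l}}A_{[i]}^{(z_l)}$$
lies in the span of $C_{[i]}$ and has mean $A_{[i]}w$. By (3), its mean squared deviation is at most $\|\mathcal A\|_F^2/(\beta c)$. Therefore $w^TA_{[i]}^TX_iA_{[i]}w\le\|\mathcal A\|_F^2/(\beta c)$, and
$$\|B_{[i]}\|_2^2\le\|X_i^{1/2}A_{[i]}\|_2^2\le\|\mathcal A\|_F^2/(\beta c).$$
Lemma 3 now gives the claim.

*Part (b).* Apply Theorem 3, with $r=k$, to subspaces attaining $\mathrm{OPT}_k$. Some outcome has error no larger than the expectation.

*Part (c).* The bisection maintains $\mathrm{err}(U)\le\tau_++\delta\|\mathcal A\|_F^2$. By Lemma 4, it also maintains $\tau_-\le\mathrm{OPT}_k$. It ends with $\tau_+-\tau_-\le\delta\|\mathcal A\|_F^2$, so that $\mathrm{err}(U)\le\mathrm{OPT}_k+2\delta\|\mathcal A\|_F^2$. Apply Theorem 3 with $r=k+1$, and note that $2\delta(1+\epsilon)\le\eta$.

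The algorithm performs $O(k^3\log^2(4/\eta))$ clipping rounds and an expected $O(d^2k)$ volume samplings, all on matrices of polynomial size. ◇

### 3.4 Proof of Theorem 2

Both parts use one construction. Let $n_2=\dots=n_d=n$, so that mode-1 fibers have positions $z=(z_2,\dots,z_d)\in[n]^{d-1}$, and put $N=n^{d-1}$. A *line in direction $j$* is a set of $n$ positions that differ only in coordinate $j$. We need the counting argument behind the minimum distance of a product code.

**Lemma 5** *Let $T\subseteq[n]^a$ be nonempty. If every line that meets $T$ contains at least $q$ points of $T$, then $|T|\ge q^a$.*

*Proof:* The first coordinate takes at least $q$ values on $T$. Each of the corresponding sections satisfies the hypothesis in dimension $a-1$, so the claim follows by induction. ◇

Choose an $h\times n$ matrix $H$ and a set of directions $D\subseteq\{2,\dots,d\}$. For $\phi\in\mathbb R^N$, let $\phi_\ell$ be its restriction to the line $\ell$. Define the matrix $\Gamma$ by letting $\Gamma\phi$ be the concatenation of the vectors $H\phi_\ell$ over all lines with direction in $D$.

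Choose also a matrix $M$ with $N$ columns. Regard it as the first unfolding of a tensor $\mathcal M$, and suppose that
$$M_{[j]}M_{[j]}^T=\frac{\|M\|_F^2}{n}\,I\qquad\text{for }j=2,\dots,d.\tag{8}$$
Define $\mathcal A$ by
$$A_{[1]}=\begin{pmatrix}M\\ \Gamma\end{pmatrix}.$$
The rows of $\Gamma$ belonging to direction $j$ form a tensor whose mode-$j$ fibers lie in the row space of $H$. Thus the block $\Gamma$ has slice rank at most $|D|h$.

For a set $T$ of positions, let $\mathbb R^T$ denote the vectors supported on $T$, and put
$$\rho_T(x)=\min_{\phi\in\mathbb R^T}\big(|x-M\phi|^2+|\Gamma\phi|^2\big).$$

**Lemma 6** *If $U$ is a $c$-selection whose mode-1 fibers have positions $T$, then*
$$\mathrm{err}(U)\ge\sum_z\rho_T\big(M^{(z)}\big)-\frac{d(c+h)}{n}\|M\|_F^2 .$$

*Proof:* Enlarge $U_2,\dots,U_d$ by the row space of $H$, which can only lower the error. Then $Q=\bigotimes_{j\ge2}Q_j$ satisfies $\Gamma Q=0$. Let $\bar M$ be $A_{[1]}$ with $\Gamma$ replaced by zero. The error equals
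$$\|Q_1\bar MQ\|_F^2\ge\|Q_1\bar M\|_F^2-\|M(I-Q)\|_F^2 .$$
The first term on the right is $\sum_z\rho_T(M^{(z)})$. To bound the second, apply (2) to $\mathcal M$, with the zero subspace in mode 1, and use (8). ◇

**Proof of part (a).** We use the following form of the restricted isometry theorem [1]. There is an absolute constant $K\ge1$ such that, for positive integers $p,\kappa$ and $n\ge2$ with $p\ge K\kappa\ln n$, some $p\times n$ matrix $H$ with entries $\pm p^{-1/2}$ satisfies
$$\tfrac12|x|\le|Hx|\le\tfrac32|x|$$
for all $x$ with at most $\kappa$ nonzero entries.

A standard splitting argument [7] then gives
$$|x|\le2|Hx|+4\|x\|_1/\sqrt\kappa\qquad\text{for all }x\in\mathbb R^n.\tag{9}$$
Indeed, write $x=x_0+x_1+\cdots$ in blocks of $\kappa$ entries, in order of decreasing magnitude. Then $\sum_{l\ge1}|x_l|\le\|x\|_1/\sqrt\kappa$ and $|x_0|\le2|Hx_0|\le2|Hx|+3\sum_{l\ge1}|x_l|$.

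*Parameters.* Set $\gamma=1/(768K)$. The hypothesis then forces $k\ge d$ and $c\le k^{d-1}$. Let $p$ be the largest power of two not exceeding $k/d$, and let $n$ be the least power of two that is at least $108dc^2$. Put
$$q=\lfloor c^{1/(d-1)}\rfloor,\qquad\kappa=64d^2q.$$
Then $\ln n\le6d\ln k$, and $K\kappa\ln n\le384K\gamma k/d=k/(2d)\le p$. So a matrix $H$ as above exists. Take $h=p$ and $D=\{2,\dots,d\}$.

Let $\Lambda$ be an $n\times n$ Hadamard matrix, and let $f:[n]\to[p]$ take each value equally often. Define
$$M^{(z)}=\Big(\prod_{j=3}^d\Lambda_{z_2z_j}\Big)\,e_{f(z_2)}\in\mathbb R^p .$$
Condition (8) holds for $j=2$ because the rows of $\Lambda$ are orthogonal, and for $j\ge3$ because its columns are. The slice rank of $\mathcal A$ is at most $p+(d-1)p\le k$. The columns of $M$ and of $H$ are unit vectors, so $\|M\|_F^2=N$ and $\|\mathcal A\|_F^2=dN$.

*Sparse combinations cannot cancel the block $\Gamma$.* Let $|T|\le c$. We claim that
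$$\|\phi\|_1\le4\sqrt c\,|\Gamma\phi|\qquad\text{for all }\phi\in\mathbb R^T.\tag{10}$$
Since $c<(q+1)^{d-1}$, Lemma 5 shows that every nonempty subset of $T$ meets some line in at least one and at most $q$ points. Repeatedly assign such points to their line and delete them. This partitions $T$ into sets $T_\ell\subseteq\ell$ with $|T_\ell|\le q$, at most one for each line. By (9) and Cauchy–Schwarz,
$$\|\phi\|_1\le\sum_\ell\sqrt{|T_\ell|}\,|\phi_\ell|\le2\sqrt c\,|\Gamma\phi|+4\sqrt{q/\kappa}\,\sum_\ell\|\phi_\ell\|_1 .$$
Each position lies on $d-1$ lines, and $4\sqrt{q/\kappa}=1/(2d)$. The last term is therefore at most $\|\phi\|_1/2$, which proves (10).

*The error bound.* Let $Z$ be the $N\times p$ matrix whose $l$-th column attains $\rho_T(e_l)$, and let $Z_{(z)}$ denote its rows. For a standard Gaussian vector $\xi\in\mathbb R^p$, inequality (10) gives
$$\operatorname{tr}(MZ)\le\sum_z|Z_{(z)}|=\sqrt{\pi/2}\ \mathbf E\,\|Z\xi\|_1\le\sqrt{8\pi c}\ \|\Gamma Z\|_F .$$
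Consequently $p\le\sqrt p\,\|I-MZ\|_F+\sqrt{8\pi c}\,\|\Gamma Z\|_F$. By Cauchy–Schwarz and $p\le c$,
$$\sum_{l=1}^p\rho_T(e_l)=\|I-MZ\|_F^2+\|\Gamma Z\|_F^2\ge\frac{p^2}{p+8\pi c}\ge\frac{p^2}{27c}.$$
Up to sign, each $e_l$ occurs $N/p$ times among the columns of $M$. Lemma 6 now yields
$$\mathrm{err}(U)\ge\frac{Np}{27c}-\frac{2dcN}{n}\ge\frac{Np}{54c}\ge\frac{k}{108d^2c}\|\mathcal A\|_F^2.\qquad◇$$

**Proof of part (b).** Put $m=\lceil k/(d-1)\rceil$ and $s=c/m^{d-2}$, so that $s/m<1/\epsilon$. Fix $\alpha>0$ with $s/m+\alpha^2<1/\epsilon$. Let $n$ be a large multiple of $m$, and let $f:[n]\to[m]$ take each value equally often.

We place the standard hard instance for column selection [4, 12, 17] on the diagonal. That is, the column of $M$ at position $(y,\dots,y)$ is
$$a_y=(e_{f(y)},\ \alpha e_y)\in\mathbb R^m\oplus\mathbb R^n,$$
and all other columns are zero. Since $d\ge3$, the rows of $M_{[j]}$ have disjoint supports for $j\ge2$. They also have equal lengths, so (8) holds, with $\|M\|_F^2=(1+\alpha^2)n$.

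Take $D=\{3,\dots,d\}$ and $h=m-1$. Let $H_{ly}=\sigma y^{l-1}$, where $\sigma$ is large; if $m=1$, then $H$ and $\Gamma$ have no rows. Any $m-1$ columns of $H$ are independent, so every nonzero vector in its kernel has at least $m$ nonzero entries.

Replacing $\alpha$ by zero leaves a tensor of slice rank at most $m+(d-2)(m-1)\le k$. Hence
$$\mathrm{OPT}_k\le\alpha^2n.\tag{11}$$

*Few of the columns $a_y$ can be unmasked.* Let $|T|\le c$. Let $\Omega$ be the set of $y$ such that some $\phi\in\mathbb R^T\cap\ker\Gamma$ is nonzero at $(y,\dots,y)$. For such a $\phi$, Lemma 5 applies, with $q=m$, to the part of its support where $z_2=y$. So $T$ has at least $m^{d-2}$ points with $z_2=y$ for each $y\in\Omega$, and therefore $|\Omega|\le s$.

A minimizer $\phi$ in the definition of $\rho_T(a_y)$ satisfies $|\Gamma\phi|\le|a_y|$. As $\sigma\to\infty$, its distance from $\mathbb R^T\cap\ker\Gamma$ thus tends to zero. It follows that
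$$\liminf_{\sigma\to\infty}\rho_T(a_y)\ge\operatorname{dist}^2\big(a_y,\ \operatorname{span}\{a_{y'}:y'\in\Omega\}\big).$$

*The error bound.* Put $s_l=|\Omega\cap f^{-1}(l)|$. If $y\notin\Omega$ and $f(y)=l$, the squared distance above equals
$$\alpha^2+\frac{\alpha^2}{s_l+\alpha^2}.$$
For $s_l=0$ this is $|a_y|^2$. For $s_l>0$, the best approximation spreads a total coefficient $x$ evenly over the $s_l$ available columns of class $l$, and the formula follows by minimizing $\alpha^2+(1-x)^2+\alpha^2x^2/s_l$.

Each class has at least $n/m-s$ members outside $\Omega$. Also $\sum_l(s_l+\alpha^2)^{-1}\ge m/(s/m+\alpha^2)$, by convexity. For a given $n$ there are finitely many sets $T$, so one value of $\sigma$ ensures that all of them satisfy
$$\sum_y\rho_T(a_y)\ge\alpha^2(n-ms)\Big(1+\frac1{s/m+\alpha^2}\Big)-1 .$$

The term subtracted in Lemma 6 is at most $d(c+m)(1+\alpha^2)$, which does not depend on $n$. Since $1/(s/m+\alpha^2)>\epsilon$, taking $n$ large gives $\mathrm{err}(U)>(1+\epsilon)\alpha^2n$ for every $c$-selection. The claim follows from (11). ◇

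### 3.5 Remarks on the Main Results

**Remark:** The upper and lower bounds for relative error factor in the same way. About $k/\epsilon$ unmasked columns are needed, as for a matrix, and unmasking each of them costs about $k^{d-2}$ fibers. A single column of $F$ in Algorithm 2 may involve on the order of $k^{d-1}$ fibers. The optimal count is reached because all columns share the box $\prod_jS_j$.

**Remark:** Theorem 2(b) uses masking terms that are far larger than the rest of the tensor. Theorem 2(a) shows that the obstruction does not depend on such an imbalance. There, the $d$ components are mutually orthogonal and have equal norms, and all mode-1 fibers have the same length.

## 4 Restricting the Approximation to Matrices and Stacks of Matrices

### 4.1 Approximating with Columns and Rows

For a matrix $A$, with chosen columns $C$ and rows $R$, approximation (4) is
$$\tilde A=CC^+A+AR^+R-CC^+AR^+R .$$
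It is the best approximation of the form $CX+YR$, and
$$\|A-CC^+AR^+R\|_F^2=\|A-CC^+A\|_F^2+\|A-AR^+R\|_F^2-\|A-\tilde A\|_F^2 .$$
Drineas and Mahoney [13, Section 4.2] note that adding the column and row errors tends to overestimate the error of the product. The error studied here is exactly the amount counted twice. For a single matrix, $O(k/\epsilon)$ columns suffice for relative error.

The situation changes as soon as several matrices $A^1,\dots,A^n$ are approximated as $A^z\approx CX^z+Y^zR$, with common $C$ and $R$ drawn from their columns and rows. This is a Boolean sum over two of three modes. The corresponding notion of rank is the noncommutative rank of the stack [9, Lemma 2.8]. By the following corollary, $\Theta(k^2/\epsilon)$ columns and rows are necessary and sufficient.

**Corollary 1** *Fix $w$ of the modes, where $2\le w<d$. Require $U_i=\{0\}$ in the other modes, both in the approximation and in the definition of $\mathrm{OPT}_k$. For $\epsilon\in(0,1]$, error at most $(1+\epsilon)\mathrm{OPT}_k$ can always be attained with at most $(w+1)^2(4k+2)^w/\epsilon$ fibers in each of the $w$ modes. It cannot always be attained with fewer than $\lceil k/w\rceil^w/\epsilon$.*

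*Proof:* For the upper bound, merge the other modes into one and apply Theorem 3 to optimal subspaces of the resulting $(w+1)$-mode tensor. A zero subspace remains zero.

For the lower bound, use the $(w+1)$-mode tensor from Theorem 2(b), padded with modes of size one. The approximation witnessing (11) uses no subspace in mode 2, so mode 2 can be one of the excluded modes. ◇

### 4.2 Connections with Other Low-Rank Tensor Decompositions

Since [13], the product of fiber projections has acquired relative-error guarantees. Song, Woodruff, and Zhong [21] select columns, rows, and tubes that compete with the best approximation of CP rank $k$. Cortinovis and Kressner [8] select exactly $k_i$ fibers in mode $i$ and compete with the best Tucker approximation, within a factor depending on the ranks and on $d$. Cai, Hamm, Huang, and Needell [6] also take the core from the tensor itself.

In each of these works the comparison tensor has low rank in every unfolding, so that the matrix theory applies mode by mode. Every tensor of CP rank $k$, or of rank $k$ in even one unfolding, has slice rank at most $k$. Our benchmark is thus stronger, while our approximation (4) is less compact than a Tucker decomposition. Theorem 2 shows that the linear dependence on $k$ familiar from column selection does not extend to this benchmark.

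A different use of coordinates appears in work on high-rank subtensors. Karam [18] shows that large slice rank is witnessed by a subtensor of bounded size, and a recent preprint [19] obtains subtensors of linear size. Those results certify lower bounds on the exact rank. Our problem is to span the subspaces of a nearly optimal approximation to the whole tensor.

## 5 Conclusion

The product and the Boolean sum of the same fiber projections have different sample complexities. For the Boolean sum, relative error takes $\Theta(k^{d-1}/\epsilon)$ fibers per mode. Until the sample size approaches $k^{d-1}$, the single-pass sampler used in [13] already attains the optimal worst-case rate.

Three points are left open. We do not know whether the logarithm in the range of Theorem 2(a) is necessary. The constants in our upper and lower bounds differ in their dependence on $d$. Finally, the additive term $\eta\|\mathcal A\|_F^2$ is absent from the existence statement, and it would be of interest to remove it from the polynomial-time algorithm as well.

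## References

[1] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28:253–263, 2008.

[2] A. Belhadji, R. Bardenet, and P. Chainais. Kernel interpolation with continuous volume sampling. In *Proceedings of ICML*, 2020.

[3] M. Bläser, C. Ikenmeyer, V. Lysikov, A. Pandey, and F.-O. Schreyer. On the orbit closure containment problem and slice rank of tensors. In *Proceedings of SODA*, 2021.

[4] C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 43(2):687–717, 2014.

[5] P. Bürgisser, A. Garg, R. Oliveira, M. Walter, and A. Wigderson. Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. In *Proceedings of ITCS*, 2018.

[6] H. Cai, K. Hamm, L. Huang, and D. Needell. Mode-wise tensor decompositions: Multi-dimensional generalizations of CUR decompositions. arXiv:2103.11037, 2021.

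[7] E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59(8):1207–1223, 2006.

[8] A. Cortinovis and D. Kressner. Low-rank approximation in the Frobenius norm by column and row subset selection. arXiv:1908.06059, 2019.

[9] H. Derksen. The G-stable rank for tensors. arXiv:2002.08435, 2020.

[10] A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. In *Proceedings of FOCS*, 2010.

[11] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247, 2006.

[12] A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. In *Proceedings of RANDOM*, 2006.

[13] P. Drineas and M.W. Mahoney. A randomized algorithm for a tensor-based generalization of the singular value decomposition. Technical Report YALEU/DCS/TR-1327, Yale University, June 2005.

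[14] C. Franks, T. Soma, and M.X. Goemans. Shrunk subspaces via operator Sinkhorn iteration. arXiv:2207.08311, 2022.

[15] A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51:1025–1041, 2004.

[16] W.J. Gordon. Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM Journal on Numerical Analysis*, 8:158–177, 1971.

[17] V. Guruswami and A.K. Sinop. Optimal column-based low-rank matrix reconstruction. In *Proceedings of SODA*, 2012.

[18] T. Karam. High-rank subtensors of high-rank tensors. arXiv:2207.08030, 2022.

[19] Linear-size coordinate subtensors for slice rank and partition rank. Preprint, arXiv:2612.35562, 2026.

[20] A. Pellegrino, H. Stein, and N.A. Cayco-Gajic. Dimensionality reduction beyond neural subspaces with slice tensor component analysis. *Nature Neuroscience*, 27, 2024.

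[21] Z. Song, D.P. Woodruff, and P. Zhong. Relative error tensor low rank approximation. In *Proceedings of SODA*, 2019. arXiv:1704.08246.

[22] T. Tao and W. Sawin. Notes on the "slice rank" of tensors. *What's New* (blog), August 2016.

[23] R. Tomioka and T. Suzuki. Convex tensor decomposition via structured Schatten norm regularization. In *Advances in Neural Information Processing Systems 26*, 2013.
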